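# The Discovery Boundary of a Screening Funnel

Claude

*Autonomous unpublished manuscript*

**Summary.** A high-throughput study passes a large library through a funnel of assays, each with room for fewer compounds than the last. We ask when such a study can end with a true signal, even if almost all signals are lost on the way. For arbitrary capacities and assay distributions, the optimal success probability is determined within a factor of two by one number computed under the global null. We approximate this number by a variational formula and derive the discovery boundary of a general funnel in the normal mixture model. The boundary depends on the design only through the least concave majorant of its shrinkage levels. For geometric funnels we locate the critical signal proportion up to a constant factor. Repeated halving attains the boundary of the exhaustive design to first order but pays a logarithmic penalty, which disappears when polynomially many finalists are kept.

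*Keywords:* branching random walk, discovery boundary, enrichment, local false discovery rate, multistage design, phase transition

## 1. Introduction

In high-throughput screening, laboratory capacity dictates how many compounds enter each assay, and a discarded compound is not examined again. Cai and Sun (2017) analyzed the two ends of this process in a normal mixture with $n$ units, signal proportion $n^{-\beta}$ and signal mean $\sqrt{2r\log n}$. Their *screening boundary* $r=\kappa$ says when one stage can shrink the library by a factor $n^{\kappa}$ and retain nearly all signals. Their *discovery boundary*, which is $\rho_{\rm dis}(\beta)=(1-\sqrt{1-\beta})^2$ under equal variances, says when one stage can produce a nonempty list dominated by signals.

The two boundaries serve different goals. If the study only has to deliver one reliable lead, its early stages need not retain most signals. They need only retain one that will stand out at the end. This suggests two questions:

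(i) Given the capacities and the precision of all the assays, how rare can the signals be if the last survivor is to be a signal?

(ii) How fast can the library shrink before the study does worse than running every assay on every compound?

The closest work we know of is Tajer and Poor (2013), who rank units by cumulative likelihood ratio and discard a fixed fraction in each elimination round. They work in a regime where these rounds retain almost all signals, and their threshold is the single-stage boundary for the pooled data. Haupt et al. (2011) and Wang et al. (2024) also aim to retain most signals. Malloy et al. (2013) determine, up to a constant, the expected cost of finding one signal in an unlimited library without stagewise capacities. Sequential halving (Karnin et al., 2013) is a funnel for bandit problems, and Zhao et al. (2023) bound its sample complexity for finding a good arm up to logarithmic factors. Results of this precision cannot locate a phase boundary, since a constant factor in the number of replicates changes $r$.

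This article answers both questions. We reduce the problem, in finite samples, to the calculation of an *enrichment factor* under the global null. We then find its exponent for general funnels, allowing a diverging number of stages. For geometric funnels we find its exact order. The formulae have counterparts in statistical physics: the concave majorant appears in the generalized random energy model (Derrida and Gardner, 1986; Bovier and Kurkova, 2004), and the logarithmic penalty is the correction of Bramson (1978). Those models live on a fixed tree, whereas our bounds cover all adaptive rules.

Section 2 gives the finite-sample theory. Section 3 derives the phase diagram and sample size formulae, and Section 4 treats geometric funnels. Section 5 is a brief discussion. The theorems are proved in Section 6 and two lemmas in Section 7.

## 2. Optimal Funnels: Theoretical Framework and the Enrichment Factor

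### 2.1. Problem formulation

Let $\theta_1,\dots,\theta_n$ be independent Bernoulli$(\epsilon)$ variables with $0<\epsilon<1$, where $\theta_i=1$ indicates a signal. Given these, the potential measurements are independent, with
$$X_{ik}\mid\theta_i\sim(1-\theta_i)F_{0k}+\theta_iF_{1k},\qquad k=1,\dots,K.\tag{2.1}$$
The laws $F_{0k}$ and $F_{1k}$ are mutually absolutely continuous and otherwise arbitrary. Write $\ell_k=dF_{1k}/dF_{0k}$ and $L_{ik}=\prod_{j\le k}\ell_j(X_{ij})$. The symbols $P_0$ and $E_0$ refer to the global null, under which every $\theta_i$ is zero.

A *funnel* is a sequence of integers $n=m_1\ge\dots\ge m_{K+1}=s\ge1$. A *rule* produces nested sets $\mathcal S_1\supseteq\dots\supseteq\mathcal S_{K+1}$ with $|\mathcal S_k|=m_k$. At stage $k$ it observes $X_{ik}$ for $i\in\mathcal S_k$. It then chooses $\mathcal S_{k+1}$ using all data seen so far and, if desired, randomization. A rule that retains fewer units can always be padded to these sizes.

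The *precision* of a rule is $s^{-1}E\sum_{i\in\mathcal S_{K+1}}\theta_i$, which is one minus its false discovery rate. Let $P^*$ be the largest attainable precision. For $s=1$, the statement $P^*\to1$ means that the final list can meet the discovery requirements (D1) and (D3) of Cai and Sun (2017).

### 2.2. The optimal procedure and its precision

PROCEDURE 1. *After stage $k$, retain the $m_{k+1}$ units of $\mathcal S_k$ with the largest $L_{ik}$, breaking ties by fresh independent uniform variables.*

This ranks units by the local false discovery rate of their accumulated data, and it does not involve $\epsilon$. Define its *enrichment factor* by
$$A=E_0\Big(s^{-1}\sum_{i\in\mathcal S_{K+1}}L_{iK}\Big).\tag{2.2}$$
Thus $A$ is $n/s$ times the probability that a lone signal reaches the final list.

THEOREM 1. *Consider model (2.1) and any funnel.*

*(i) Among all rules, Procedure 1 maximizes both the precision and the expectation in (2.2).*

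*(ii) $P^*\le\epsilon A$.*

*(iii) If $s=1$, then $P^*\ge\epsilon A/(1-\epsilon+\epsilon A)$.*

For $s=1$ it follows that
$$\tfrac12\min(1,\epsilon A)\le P^*\le\min(1,\epsilon A).$$
Moreover $P^*\to1$ if $\epsilon A\to\infty$, and $P^*\to0$ if $\epsilon A\to0$. Every funnel therefore has a phase transition at $\epsilon=1/A$, with a window of bounded width in $\log\epsilon$.

REMARK 1. Part (i) is in the spirit of Gupta and Miescke (1984), who proved the optimality of natural selection rules in exponential families. The main content is part (iii). It requires no second-moment condition, although competition for capacity makes the fates of different units dependent.

### 2.3. A variational formula

Put $d_k=\log(m_k/m_{k+1})$ and $\psi_k(\alpha)=\log\int\ell_k^\alpha\,dF_{0k}$. For $a>1$ define
$$R(a)=\min_{a\ge\alpha_1\ge\dots\ge\alpha_K\ge1}\ \sum_{k=1}^K\frac{d_k+\psi_k(\alpha_k)}{\alpha_k},\qquad V(a)=\sum_{k=1}^K\max_{1\le\alpha\le a}\psi_k''(\alpha).$$

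THEOREM 2. *Suppose that every $\psi_k$ is finite at some point greater than $a$. Then*
$$R(a)-a^{-1}\log n-4a\sqrt{V(a)}-\log8\ \le\ \log A\ \le\ R(a).$$
*The term $a^{-1}\log n$ may be omitted if some minimizer has $\alpha_1<a$.*

The error involves the number of stages only through the total variance $V(a)$. This allows $K$ to diverge in the next section.

## 3. Design of Funnels: Phase Transition and Sample Size Calculation

### 3.1. The discovery boundary

Let $\epsilon=n^{-\beta}$ with $0<\beta<1$, fix $\sigma>0$, and take
$$F_{0k}=N(0,1),\qquad F_{1k}=N\big(\sqrt{2r_k\log n},\,\sigma^2\big),\qquad r_k>0.\tag{3.1}$$
Define the shrinkage levels $\kappa_k$ by $m_{k+1}=n^{1-\kappa_k}$. Put $t_k=r_1+\dots+r_k$, $r=t_K$ and $t_0=\kappa_0=0$. Let $\hat\kappa$ be the least concave majorant on $[0,r]$ of the points $(t_k,\kappa_k)$.

Set $u_\sigma=(1-\sigma^2)^{-2}$ if $\sigma<1$ and $u_\sigma=\infty$ otherwise. Define
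$$h(u)=\begin{cases}0,&0\le u\le1,\\ (\sqrt u-1)^2/\sigma^2,&1<u\le u_\sigma,\\ u-(1-\sigma^2)^{-1},&u>u_\sigma,\end{cases}$$
and
$$\beta^*=\kappa_K-\int_0^r h\{\hat\kappa'(t)\}\,dt.\tag{3.2}$$

THEOREM 3. *Consider model (3.1), where $K$, the $r_k$ and the $\kappa_k$ may depend on $n$ and $r$ is bounded. If $\sigma\ne1$, assume also that $K=o(\log n)$ and that $r_1$ is bounded away from zero. Then $A=n^{\beta^*+o(1)}$, and the following hold.*

*(i) If $\liminf(\beta^*-\beta)>0$, the precision of Procedure 1 tends to one.*

*(ii) If $\limsup(\beta^*-\beta)<0$, the precision of every rule tends to zero.*

REMARK 2. Formula (3.2) contains the three boundaries of Cai and Sun (2017). For $K=s=1$, the equation $\beta=1-rh(1/r)$ is their discovery boundary, in each of their three ranges of $\sigma$. In general, the largest possible exponent $\beta^*=\kappa_K$ is attained exactly when $\kappa_k\le t_k$ for all $k$. For one stage this is their screening boundary, and with $\kappa_1=\beta$ it is their classification boundary.

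As an example, take $K=2$ and $s=\sigma=1$, and let $n^{1-\kappa}$ compounds enter the second assay. Then
$$\beta^*=\begin{cases}1-(1-\sqrt r)_+^2,&\kappa\le r_1/r,\\[2pt] 1-(\sqrt\kappa-\sqrt{r_1})_+^2-(\sqrt{1-\kappa}-\sqrt{r_2})_+^2,&\kappa>r_1/r.\end{cases}$$
Up to $\kappa=r_1/r$ the capacity limit has no effect on the boundary. Beyond that point the two assays contribute separately.

### 3.2. Lossless funnels and sample sizes

The *exhaustive design* has $m_1=\dots=m_K=n$ and $s=1$. Call a funnel with $s=1$ *lossless* if it has the same $\beta^*$ as the exhaustive design with the same assays.

COROLLARY 1. *Let $s=1$ and $(1-\sigma^2)_+^2<r<1$. A funnel is lossless if and only if $\kappa_k\le t_k/r$ for every $k$.*

Suppose that $\sigma=1$ and that stage $k$ takes $N_k$ replicates with effect size $\Delta>0$, so that $r_k=N_k\Delta^2/(2\log n)$. Procedure 1 then ranks units by the sum of all their replicates and needs no model parameters. With $N=\sum_kN_k$, a lossless funnel that makes a discovery is obtained whenever, for some fixed $\eta>0$,
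$$N\ge(1+\eta)\frac{2\rho_{\rm dis}(\beta)\log n}{\Delta^2}\qquad\text{and}\qquad N_1+\dots+N_k\ge\kappa_kN\ \text{ for all }k.$$
Retaining most signals requires $2\kappa_1\log n/\Delta^2$ replicates in the primary screen. When the goal is discovery, this number can thus be multiplied by essentially $\rho_{\rm dis}(\beta)$. At $\beta=1/2$ the factor is about $0.086$.

The formula also extends beyond normal data.

COROLLARY 2. *Let stage $k$ consist of $N_k=r_k\log n$ independent replicates from fixed laws $F_0$ or $F_1$, with $r$ bounded. Suppose that all Rényi divergences $\mathcal D_\alpha=\mathcal D_\alpha(F_1\|F_0)$, $1<\alpha<\infty$, are finite. Then Theorem 3 holds for any $K$, with*
$$h(u)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(u-\mathcal D_\alpha).$$

This $h$ is the strong converse exponent of simple hypothesis testing (Han and Kobayashi, 1989).

## 4. Geometric Funnels: The Exact Order of the Critical Proportion

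With equally precise assays, the narrowest lossless funnel in Corollary 1 keeps the same fraction at every stage. Equal selection fractions are an old recommendation in plant breeding (Finney, 1958). We now determine what such funnels lose below the first order. The notation $\asymp$ means that a ratio stays between two positive constants for large $n$.

THEOREM 4. *Fix $b>1$ and $\Delta>0$. Let $X_{ik}\mid\theta_i\sim N(\theta_i\Delta,1)$, $s=1$, and $m_k=\lceil nb^{1-k}\rceil$ for $k\le K$. Suppose that there are $m=m_K\ge2$ finalists and that $r=K\Delta^2/(2\log n)$ stays in a compact subset of $(0,1)$. Then*
$$A\asymp n^{2\sqrt r-r}\left\{\frac{\log m}{(\log n)^{3/2}}\right\}^{\sqrt r}.\tag{4.1}$$
*For the exhaustive design, (4.1) holds with $m=n$.*

By Theorem 1, the transition takes place in a window of width $O(1/\log n)$ around
$$\beta=2\sqrt r-r-\sqrt r\ \frac{\tfrac32\log\log n-\log\log m}{\log n}.$$
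A geometric funnel uses $O(n)$ measurements, whereas the exhaustive design uses order $n\log n$. In exchange, the funnel needs signals to be more frequent by a factor of exact order $(\log n/\log m)^{\sqrt r}$. Halving down to a single unit therefore costs $(\log n)^{\sqrt r}$. A slower geometric funnel with $m=n^c$ finalists still uses $O(n)$ measurements and loses only a constant factor.

REMARK 3. A knockout tournament explains the coefficient $3/2$. Let $n=2^K$, pair the units in fixed brackets, and advance the one with the larger cumulative sum. Under the global null, the winner's sum after $k$ rounds is the maximum of two independent copies of the previous winner's sum plus a fresh normal variable. This is the recursion for the maximum of a binary branching random walk, which carries Bramson's correction (Addario-Berry and Reed, 2009). Theorem 4 shows that no adaptive rule removes this correction. Kistler and Schmidt (2015) obtain a related interpolation between $1/2$ and $3/2$ on fixed trees.

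REMARK 4. Accumulating data across stages matters to first order. Let $n=2^K$ and $\Delta=0.5$. Procedure 1 with halving succeeds up to $\beta\approx0.67$. If instead units are kept only while each new observation is positive, as in distilled sensing (Haupt et al., 2011), the expected number of surviving signals is $n^{1-\beta}\Phi(\Delta)^K$. This vanishes for $\beta>0.47$.

## 5. Discussion

The results assume independent units, capacities fixed in advance and no recall of discarded units. Procedure 1 is an oracle procedure unless the likelihood ratio ranking is known, as it is for normal means with $\sigma=1$. Theorems 3 and 4 are asymptotic, and we have not assessed their accuracy at practical library sizes. Theorem 1 holds for every $n$, so a specific design can be assessed through its value of $A$. The limiting precision inside the critical window is not determined here.

## 6. Proofs of Main Theorems

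Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 6.1. Proof of Theorem 1

In all three parts we attach the randomness to ranks instead of units. Two facts are used repeatedly. First, the law of $\ell_k$ under $F_{1k}$ is the size-biased version of its law under $F_{0k}$, and so is stochastically larger. Second, sorting preserves coordinatewise inequalities between vectors.

*Part (i).* Put $\omega=\epsilon/(1-\epsilon)$. Under any rule, the $\theta_i$ are conditionally independent given the past. A unit with current ratio $x$ is a signal with probability $\omega x/(1+\omega x)$. Hence its next factor $\ell_k(X_{ik})$ has a conditional quantile function $q_k(x,\cdot)$ that is nondecreasing in $x$.

By the randomized probability integral transform, there are independent uniform variables $U_{kj}$ such that stage $k$ maps the $j$th largest ratio $x$ in $\mathcal S_k$ to $xq_k(x,U_{kj})$. This map is nondecreasing in $x$. Drive the sorted ratios of Procedure 1 with the same $U_{kj}$. By induction they dominate those of the given rule after every stage, because Procedure 1 retains the largest values.

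The precision is the expected average of $\omega x/(1+\omega x)$ over the final ratios, so Procedure 1 maximizes it. The same coupling with $\omega=0$ shows that it maximizes (2.2).

*Part (ii).* Fix $i$. Condition on all the $\theta$'s and on the potential measurements and tie-breaking variables of unit $i$. Run Procedure 1 on the other $n-1$ units with capacities $m_k-1$. As long as $i$ survives in the original funnel, its competitors are exactly the units in this auxiliary funnel. Thus $i\in\mathcal S_{K+1}$ if and only if, for every $k$, fewer than $m_{k+1}$ of the auxiliary units measured at stage $k$ outrank $i$.

Generate the factor of the auxiliary unit of rank $j$ by applying the quantile function of its type to $U_{kj}$. Attach the tie-breaking variables to ranks as well. By induction, the auxiliary ratios are smallest when all other units are null. Therefore
$$P(i\in\mathcal S_{K+1}\mid\theta_i=1)\le P(i\in\mathcal S_{K+1}\mid i\text{ is the only signal})=E_0\{L_{iK}I(i\in\mathcal S_{K+1})\}.$$
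Multiply by $\epsilon/s$ and sum over $i$.

*Part (iii).* Let $x_{k1}\ge\dots\ge x_{km_k}$ be the ratios in $\mathcal S_k$ after stage $k$. The winner's ratio is $L=x_{K1}$. The last ratios of the eliminated units are the $x_{kj}$ with $m_{k+1}<j\le m_k$. Put
$$\Pi=\prod_{k=1}^K\ \prod_{m_{k+1}<j\le m_k}(1-\epsilon+\epsilon x_{kj}).$$
Given $\theta$, the density of the observed experiment relative to $P_0$ is the product of the last ratios of the signals. Averaging over $\theta$ gives
$$P^*=\epsilon E_0(L\Pi),\qquad 1-P^*=(1-\epsilon)E_0\Pi.$$

Under $P_0$, let $\xi_{kj}$ be the factor received by the unit that has rank $j$ on entering stage $k$. These variables are independent, and every $x_{kj}$ is a nondecreasing function of them. So are $L$ and $\Pi$. Nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960), so $E_0(L\Pi)\ge A\,E_0\Pi$. Hence $P^*/(1-P^*)\ge\omega A$, which is the claim. □

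### 6.2. Proof of Theorem 2

*Upper bound.* Define
$$\Lambda_k(\alpha)=\Big(E_0\,m_{k+1}^{-1}\sum_{i\in\mathcal S_{k+1}}L_{ik}^\alpha\Big)^{1/\alpha}.$$
This is nondecreasing in $\alpha$, and $\Lambda_0=1$. Enlarging the sum to $\mathcal S_k$ gives
$$\Lambda_k(\alpha)\le e^{\{d_k+\psi_k(\alpha)\}/\alpha}\Lambda_{k-1}(\alpha).$$
Start from $A=\Lambda_K(1)\le\Lambda_K(\alpha_K)$ and iterate, using $\Lambda_{k-1}(\alpha_k)\le\Lambda_{k-1}(\alpha_{k-1})$. This yields $\log A\le R(a)$.

*Optimality conditions.* Put $D_j=\sum_{k\le j}d_k$. Change variables to $y=1-1/\alpha$ and write $\varphi_k(y)=\psi_k(\alpha)/\alpha$. With $\bar y=1-1/a$,
$$R(a)=D_K-\max_{\bar y\ge y_1\ge\dots\ge y_K\ge0}\ \sum_k\{d_ky_k-\varphi_k(y_k)\}.\tag{6.1}$$
Fix a maximizer and let $dQ_k=\ell_k^{\alpha_k}e^{-\psi_k(\alpha_k)}dF_{0k}$. Direct differentiation gives
$$\gamma_k:={\rm KL}(Q_k\|F_{0k})=\varphi_k'(y_k),\qquad {\rm KL}(Q_k\|F_{1k})=y_k\gamma_k-\varphi_k(y_k).$$
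Put $\Gamma_j=\sum_{k\le j}\gamma_k$ and $H=\sum_k{\rm KL}(Q_k\|F_{1k})$.

In the variables $z_j=y_j-y_{j+1}$, with $y_{K+1}=0$, the constraints are $z_j\ge0$ and $\sum z_j\le\bar y$. The partial derivatives of the objective are $D_j-\Gamma_j$. The Kuhn–Tucker conditions give $\lambda\ge0$ such that
$$D_j-\Gamma_j\le\lambda\quad\text{for all }j,\tag{6.2}$$
with equality when $z_j>0$, and with $\lambda=0$ unless $y_1=\bar y$. In particular $\lambda\le\log n$, and
$$R(a)=D_K-\sum_jz_j(D_j-\Gamma_j)-H=D_K-\lambda\bar y-H.\tag{6.3}$$

*Lower bound.* Let $\zeta=2a\sqrt{V(a)}$ and $M_{ij}=\prod_{k\le j}(dQ_k/dF_{0k})(X_{ik})$. Consider the following rule. Admit each unit independently with probability $p=e^{-\lambda-\zeta}/2$. Retain an admitted unit as long as $\log M_{ij}\ge\Gamma_j-\zeta$, discarding arbitrarily if the capacity is exceeded.

Fix $i$. Under $P_0$, the sum of $M_{i'j}$ over admitted units $i'\ne i$ is a nonnegative martingale in $j$ with mean at most $np$. With probability at least $1/2$ it stays below $2np$. On that event, by (6.2), the number of other admitted units that pass test $j$ is strictly less than
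$$2np\,e^{\zeta-\Gamma_j}=ne^{-\lambda-\Gamma_j}\le m_{j+1}.$$
There is then room for $i$ at every stage. This event is independent of the admission and measurements of $i$.

Let $\mathcal E$ be the event that the measurements of $i$ pass all $K$ tests. Write $Q=\otimes_kQ_k$ and $P_1=\otimes_kF_{1k}$. Theorem 1(i) gives $A\ge(n/s)\,p\,P_1(\mathcal E)/2$.

Under $Q$, the process $\log M_{ij}$ has independent increments, mean $\Gamma_j$ and variance at most $a^2V(a)$. Also $\log(dQ/dP_1)$ has mean $H$ and variance at most $a^2V(a)$. By the inequalities of Kolmogorov and Chebyshev,
$$Q\big(\mathcal E\cap\{\log(dQ/dP_1)\le H+\zeta\}\big)\ge\tfrac12.$$
Hence $P_1(\mathcal E)\ge e^{-H-\zeta}/2$. With (6.3), we obtain
$$\log A\ge D_K-\lambda-H-2\zeta-\log8=R(a)-\lambda/a-2\zeta-\log8.$$
Both claims follow. □

### 6.3. Proof of Theorem 3 and its corollaries

The following lemma is proved in Section 7.

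LEMMA 1. *Let $g$ be continuous and nondecreasing on $[0,y_0)$, where $0<y_0\le1$. Put $h(u)=\sup_{0\le y<y_0}\{uy-g(y)\}$. For $0<\bar y<y_0$,*
$$0\le\int_0^rh(\hat\kappa')\,dt-\max_{\bar y\ge y_1\ge\dots\ge y_K\ge0}\ \sum_k\{(\kappa_k-\kappa_{k-1})y_k-r_kg(y_k)\}\le y_0-\bar y.$$

*Proof of Theorem 3.* Take $y_0=\min(1,\sigma^{-2})$ and $g(y)=y/(1-\sigma^2y)$. For $y<y_0$, a Gaussian integral gives
$$\varphi_k(y)=r_kg(y)\log n-y\log\sigma-\frac{1-y}{2}\log\frac{1-\sigma^2y}{1-y}.$$
The last two terms vanish if $\sigma=1$, and in general they are bounded on $[0,\bar y]$ for fixed $\bar y<y_0$. Their total over the $K$ stages is therefore $o(\log n)$. The same formula gives $V(a)=O(\log n)$ for $a=1/(1-\bar y)$.

The concave function $uy-g(y)$ is stationary at $y=(1-u^{-1/2})/\sigma^2$. Restricting $y$ to $[0,y_0)$ shows that its supremum is the function $h$ in (3.2). By (6.1) and Lemma 1,
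$$|R(a)/\log n-\beta^*|\le y_0-\bar y+o(1).$$

It remains to control the term $a^{-1}\log n$ in Theorem 2. If $\sigma\le1$, it equals $(y_0-\bar y)\log n$. If $\sigma>1$, then $g(y)\to\infty$ as $y\uparrow y_0$, so we may take $\bar y$ with $r_1g(\bar y)\ge2$. Every summand in the definition of $R(a)$ is nonnegative. Thus for large $n$, any choice with $\alpha_1=a$ has value above $\log n$, while $\alpha_k\equiv1$ has value at most $\log n$. The term can therefore be omitted. In both cases, letting $n\to\infty$ and then $\bar y\uparrow y_0$ gives $A=n^{\beta^*+o(1)}$.

Theorem 1 now gives part (ii), and also part (i) when $s=1$. For general $s$, run $s$ disjoint funnels with capacities $\lfloor m_k/s\rfloor$, each ending in one unit. This changes each $D_j$ by at most $\log2$, and hence changes $R(a)$ by at most $2\log2$. The preceding argument shows that each small funnel has enrichment factor $n^{\beta^*+o(1)}$. By Theorem 1(iii), each winner is a signal with probability tending to one. Together they form a rule for the original funnel, so Theorem 1(i) completes the proof. □

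*Proof of Corollary 1.* The average of $\hat\kappa'$ on $[0,r]$ is $1/r\in(1,u_\sigma)$. The function $h$ is convex, and strictly convex near $1/r$. By Jensen's inequality, $\beta^*\le1-rh(1/r)$, with equality exactly when $\hat\kappa(t)=t/r$. This is the stated condition, and the exhaustive design satisfies it. □

*Proof of Corollary 2.* Here $\varphi_k(y)=r_kg(y)\log n$, where $g(y)$ is the logarithm of the $L^{1/(1-y)}(F_0)$ norm of $dF_1/dF_0$. This $g$ is continuous and nondecreasing on $[0,1)$, and $V(a)=O(\log n)$. The proof for $\sigma=1$ applies unchanged. □

### 6.4. Proof of Theorem 4

We use the barrier method for branching random walks (Bramson, 1978; Aïdékon, 2013). The ballot estimate below is of a standard type. We prove it in Section 7 because we need it uniformly in the endpoint.

LEMMA 2. *Fix $c_0>0$ and put $f_j=1+c_0\log(1+j)$. For a random walk $Y$ started at zero with standard normal steps, let*
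$$p_k(y)=P(Y_j\ge-f_j\text{ for }1\le j<k\mid Y_k=y).$$

*(i) For all $k\ge1$ and all $y$, $p_k(y)\le C\{1+(y+f_k)_+\}/k$.*

*(ii) For fixed $M$ and large $k$, $p_k(y)\ge c(y+f_k)/k$ whenever $2f_1\le y+f_k\le Mk$.*

We work under $P_0$ and note that $K\asymp\log n$. If $W$ is the winner's cumulative sum, then $A=e^{-K\Delta^2/2}E_0e^{\Delta W}$. Put $v=\sqrt{2\log b}$ and $c_0=3/(2v)$, so that $e^{-vf_j}\asymp(1+j)^{-3/2}$. Define the barrier $B_j=vj-f_j$. For $x\ge B_K$, let
$$\Psi(x)=n(1+x-B_K)K^{-3/2}e^{-x^2/(2K)}.$$

*Step 1: $P_0(W>x)\le C\Psi(x)$ for $x\ge B_K$.* Let $G_k(x)$ be the expected number of units in $\mathcal S_{k+1}$ whose sum after stage $k$ exceeds $x$. Then $G_0(x)=nI(x<0)$ and, with $Z$ standard normal,
$$G_k(x)\le\min\{m_{k+1},\ EG_{k-1}(x-Z)\}.$$
Let $x_K=x,x_{K-1},\dots,x_0$ be a walk with standard normal steps, run backwards in time. Iterate the second bound, switching to the first as soon as $x_j<B_j$. Since $B_0=-1$, this gives
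$$P_0(W>x)\le\sum_{j=0}^{K-1}m_{j+1}\,P(x_j<B_j+1,\ \ x_l\ge B_l\text{ for }j<l<K).\tag{6.4}$$

Write $k=K-j$, $y=x-vK$ and $z=y+f_K\ge0$. Condition on $x_j=B_j+1-u$, where $u>0$. Then $Y_i=x_{j+i}-x_j-vi$ is a bridge of length $k$ from $0$ to $y'=y+f_j-1+u$. Since $f_{j+i}-f_j+1\le f_i$, the barrier condition implies $Y_i\ge-f_i$ for $1\le i<k$. Also $y'+f_k\le z+u+\min(f_j,f_k)$. By Lemma 2(i), the conditional probability is at most
$$C(1+z)(1+u)\min(f_j,f_k)/k.$$

The density of $x_j$ at this point is $(2\pi k)^{-1/2}b^{-k}e^{-vy'-y'^2/(2k)}$. Because $y'\ge y\ge-f_K$, we have $y'^2/k\ge y^2/K-C$. Using $e^{-x^2/(2K)}=b^{-K}e^{-vy-y^2/(2K)}$, the density is at most
$$Ck^{-1/2}\,b^j\,(1+j)^{-3/2}e^{-vu}e^{-x^2/(2K)}.$$
Now integrate over $u$ and use $m_{j+1}\le2nb^{-j}$. The right side of (6.4) is at most
$$Cn(1+z)e^{-x^2/(2K)}\sum_{j=0}^{K-1}\frac{\min(f_j,f_{K-j})}{(1+j)^{3/2}(K-j)^{3/2}}\le C\Psi(x).$$

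*Step 2: the upper bound on $A$.* Define $x_*>0$ by
$$x_*^2=2K\big(\log n+\log\log m-\tfrac32\log K\big).$$
We have $\log n=K\log b+\log m+O(1)$ and $B_K^2=v^2K^2-3K\log K+O(K)$. Therefore
$$x_*^2-B_K^2=2K\{\log m+\log\log m+O(1)\}.$$
Since $x_*+B_K\asymp K$, there is a constant $C_1$ such that $\tilde x=x_*+C_1$ satisfies $\tilde x-B_K\ge2f_1$ and $\tilde x-B_K\asymp\log m$. It follows that $\Psi(\tilde x)\asymp1$.

By Step 1, $P_0(W>\tilde x+u)\le C(1+u)e^{-u\tilde x/K}$ for $u\ge0$. The rate $\tilde x/K=\Delta/\sqrt r+o(1)$ exceeds $\Delta$ by a fixed margin. Integrating the tail gives $E_0e^{\Delta W}\le Ce^{\Delta x_*}$.

*Step 3: the lower bound on $A$.* Call a unit *good through $j$* if its cumulative sum is at least $B_l$ at every stage $l\le j$. By Lemma 2(i), this has probability at most
$$Cj^{-3/2}b^{-j}\int_{-f_j}^\infty(1+y+f_j)e^{-vy}\,dy\le Cb^{-j}.$$
By Lemma 2(ii), a unit is good through $K$ and has final sum in $[\tilde x,\tilde x+1]$ with probability at least $c\Psi(\tilde x)/n\ge c/n$.

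Restrict attention to $\lceil\eta n\rceil$ units, where $\eta$ is a small constant. The number of them that are good through $j<K$ is binomial with mean at most $C\eta m_{j+1}$. It exceeds $m_{j+1}$ with probability at most $(eC\eta)^{m_{j+1}+1}$. As $m_{j+1}\ge b^{K-1-j}$, these probabilities sum to $O(\eta^2)$.

With probability at least $1-e^{-c\eta}$, one of these units is good through $K$ and ends above $\tilde x$. For small $\eta$, the probability that this happens with no overflow is bounded below by a positive constant. Consider the rule that retains the good units whenever they fit and finally selects the largest sum. Its winner exceeds $\tilde x$ with probability at least $c$. By Theorem 1(i), $E_0e^{\Delta W}\ge ce^{\Delta x_*}$.

*Step 4: conclusion.* We have shown that $A\asymp\exp(\Delta x_*-K\Delta^2/2)$. Expanding the square root that defines $x_*$ gives
$$\Delta x_*=2\sqrt r\log n+\sqrt r\big(\log\log m-\tfrac32\log K\big)+o(1).$$
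Together with $K\Delta^2/2=r\log n$, this proves (4.1).

In the exhaustive design, $W$ is the maximum of $n$ independent $N(0,K)$ variables. Define $x_*$ with $m=n$. Mills' ratio gives $P_0(W>x_*)\ge c$ and $P_0(W>x_*+u)\le Ce^{-ux_*/K}$, and the same conclusion follows. □

## 7. Supplemental Material: Proofs of the Lemmas

### 7.1. Proof of Lemma 1

Let $u_k$ be the slope of $\hat\kappa$ on $(t_{k-1},t_k)$. The $u_k$ are nonnegative and nonincreasing, and $\sum_kr_ku_k=\kappa_K\le1$. For a feasible sequence, with $y_{K+1}=0$, summation by parts gives
$$\sum_k(\kappa_k-\kappa_{k-1})y_k=\sum_k\kappa_k(y_k-y_{k+1})\le\sum_k\hat\kappa(t_k)(y_k-y_{k+1})=\sum_kr_ku_ky_k.$$
Equality holds if $y_k$ is constant on each linear piece of $\hat\kappa$.

Let $\bar h(u)=\max_{0\le y\le\bar y}\{uy-g(y)\}$. The largest maximizer is nondecreasing in $u$. Evaluating it at the $u_k$ gives a feasible sequence that is constant on linear pieces. The maximum in the lemma therefore equals $\sum_kr_k\bar h(u_k)$. Since $g$ is nondecreasing, $0\le h(u)-\bar h(u)\le u(y_0-\bar y)$, and the result follows. □

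### 7.2. Proof of Lemma 2

*Part (i).* We combine optional stopping with Harris's inequality, as Denisov et al. (2018) do for unconditioned walks. Since $p_k$ is nondecreasing, we may assume that $\delta=(y+f_k)/k\ge1/k$. We may also assume that $\delta\le1/2$, as the claim is otherwise trivial.

For $0\le j<k$, put $\nu_j=jk/(k-j)$ and $w_j=k/(k-j)=1+\nu_j/k$. The bridge can be written as $Y_j=jy/k+\mathcal B(\nu_j)/w_j$, where $\mathcal B$ is a standard Brownian motion. The inequality $Y_j\ge-f_j$ implies
$$Z_j:=\mathcal B(\nu_j)+\delta\nu_j\ge-f_j.$$
Let $\tau$ be the first $j$ with $Z_j<-f_j$, and put $\pi_j=P(\tau>j)$.

Let $T$ be the largest $j<k$ with $\nu_j\le\delta^{-2}$. We have $\nu_1\le2$, $\nu_{j+1}\le4\nu_j$ for $j\ge1$, and $\nu_{k-1}\ge k^2/2$. Hence $T\ge1$ and $\nu_T\ge\delta^{-2}/4$. As $p_k(y)\le\pi_T$, it suffices to show that $\pi_T\sqrt{\nu_T}\le C$. For $j\le T$ we have $\delta w_j\le2$ and, because $j\le\nu_j$, also $\delta f_j\le C$.

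Put $\chi(x)=(1-e^{-2\delta x})/\delta$. Then $\chi(Z_j)$ is a martingale with mean zero, and it is negative at time $\tau$. For $1\le J\le T$, optional stopping gives
$$E\{\chi(Z_J)_+;\ \tau>J\}=E\,\chi(Z_{\tau\wedge J})_-.\tag{7.1}$$
By Harris's inequality, the left side is at least $\pi_JE\chi(Z_J)_+$. This is at least $c\pi_J\sqrt{\nu_J}$, since $\delta\sqrt{\nu_J}\le1$.

For the right side, use $\chi(-x)_-\le2xe^{2\delta x}$ for $x\ge0$. On $\{\tau>J\}$ we have $Z_J\ge-f_J$. Given the past and $\tau\ge j$, the variable $Z_j$ is normal with mean at least $-f_j$ and standard deviation at most $w_j$. The normal hazard rate is increasing, so the undershoot below $-f_j$, given $\tau=j$, is stochastically at most $w_j|N(0,1)|$. With $e_j=f_j+w_j$, (7.1) therefore yields
$$\pi_J\sqrt{\nu_J}\le CEe_{\tau\wedge J}=C\Big\{e_1+\sum_{j=1}^{J-1}\frac{e_{j+1}-e_j}{\sqrt{\nu_j}}\ \pi_j\sqrt{\nu_j}\Big\}.$$
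Here $e_1\le C$, and
$$\sum_{j=1}^{k-2}\frac{e_{j+1}-e_j}{\sqrt{\nu_j}}\le c_0\sum_{j\ge1}j^{-3/2}+\frac3k\sum_{j=1}^{k-2}\big(\sqrt{\nu_{j+1}}-\sqrt{\nu_j}\big)\le C.$$
The discrete Gronwall inequality gives $\pi_T\sqrt{\nu_T}\le C$.

*Part (ii).* Put $z=y+f_k$ and embed $Y$ in a Brownian bridge from $0$ to $y$ on $[0,k]$. We have $f_j\ge1$ for all $j$, and $f_j\ge f_k-f_1$ for $j\ge k/2$. It therefore suffices that the bridge stay above $-1$ on $[0,k/2]$ and above $f_1-f_k$ on $[k/2,k]$. Its endpoint lies $z-f_1\ge z/2$ above the second level.

The midpoint has law $N(y/2,k/4)$. With probability $\Phi(-2)$ it exceeds $y/2+\sqrt k$, which is at least $(z+\sqrt k)/2$ for large $k$. A bridge of duration $k/2$ whose ends lie at heights $u$ and $u'$ above a level stays above it with probability $1-e^{-4uu'/k}$. Hence
$$p_k(y)\ge\Phi(-2)\big\{1-e^{-2(z+\sqrt k)/k}\big\}\big\{1-e^{-z(z+\sqrt k)/k}\big\}\ge c\,\frac{z+\sqrt k}{k}\min\Big(1,\frac z{\sqrt k}\Big)\ge\frac{cz}{k},$$
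where the second inequality uses $z\le Mk$. □
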